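# Exact Complexity Exponents of Rectangular Branch-and-Bound for a Class of Random Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the growth rate of branch-and-bound trees for maximizing a sum of $p$ products of $m$ linear ratios over the unit cube with $M$ knapsack constraints. The coefficients of the $N$ variables are independent and uniform on $[0,1]$, all other parameters are fixed, and the results hold with probability tending to one as $N\to\infty$. Branching is on the original variables, and rectangles are discarded only by infeasibility or by their bound. The case $m=2$, $M=5$ is the test problem of Qiu, Zhu, and Yin. On it, their algorithm, with ties broken by index, takes $\exp(N^{269/296+o(1)})$ iterations. The best branching rule lowers the exponent to exactly $7/8$. Using also the concave envelope over the ranges of the affine factors lowers it to exactly $11/14$, and tightening those ranges by linear programming lowers it to exactly $1/4$. The last three exponents are determined for all fixed $p,m,M$.

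## 1. Introduction

We study the fractional programming problem

$$
(FP):\quad\begin{cases}\max & g(x)=\displaystyle\sum_{j=1}^p g_j(x),\qquad g_j(x)=\prod_{t=1}^m\frac{f_{jt}(x)}{h_{jt}(x)},\\[2mm] \text{s.t.} & x\in D=\{x\in[0,1]^N \mid a_k\cdot x\le b_k,\ k=1,\dots,M\},\end{cases}
$$

where $f_{jt}(x)=c_{jt}\cdot x+d_{jt}$ and $h_{jt}(x)=e_{jt}\cdot x+d'_{jt}$. The entries of the vectors $a_k,c_{jt},e_{jt}$ are independent and uniform on $[0,1]$. The integers $p,m,M\ge1$, the positive numbers $b_k,d_{jt},d'_{jt}$, and the tolerance $\varepsilon>0$ are fixed, while $N\to\infty$.

For $m=2$ and $M=5$, this is the random test problem of Qiu, Zhu, and Yin [1, Problem 1]. They also draw $b_k,d_{jt},d'_{jt}$ at random. Our exponents do not depend on these numbers, so they carry over by conditioning. The algorithm of [1] combines a linear relaxation with bisection of the longest edge, and [1, Theorem 5] asserts an iteration bound that is polynomial in $N$ on these instances.

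Several lines of work bear on the cost of such algorithms. For fixed $p$ and $m$, the problem itself is tractable: Depetrini and Locatelli [2] and Mittal and Schulz [3] gave approximation schemes for low-rank objectives by discretizing a space of fixed dimension. For relaxations, McCormick [4] introduced the factorable construction, Adams et al. [5] bounded the error of monomial envelopes, and He et al. [6] developed convexifications of ratios. Gleixner et al. [7] studied bound tightening by linear programming. For tree sizes, Du and Kearfott [8] and Wechsung et al. [9] estimated the number of rectangles near an optimum of a fixed function. In integer programming, Chvátal [10] and Dey et al. [11] proved exponential lower bounds, while Dey et al. [12] proved that random binary programs with a fixed number of constraints have polynomial trees. We know of no earlier superpolynomial lower bound, or matching upper bound, for spatial branch-and-bound on the random problem (FP).

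Our aim is to find what the algorithm of [1] costs and how much better branching and bounding can save. Put $q=M+m+1$. We prove that the number of iterations is $\exp(N^{\gamma+o(1)})$ with probability tending to one, where $\gamma$ is given in Table 1.

**Table 1.** Exact exponents for branching on the original variables.

| Bound on a rectangle $X$ | Branching rule | Exponent $\gamma$ | $m=2,\ M=5$ |
|---|---|---|---|
| $UB_1$: the relaxation of [1] | longest edge, ties by index | found only for $m=2,\ M=5$ | $269/296$ |
| $UB_1$ | best possible | $\gamma_1=1-\frac1q$ | $7/8$ |
| $UB_2$: envelope, factor ranges on $X$ | best possible | $\gamma_2=1-\frac{m(M+1)}{q(mM+m-M)}$ | $11/14$ |
| $UB_3$: envelope, factor ranges on $X\cap D$ | best possible | $\gamma_3=\frac mq$ | $1/4$ |

The last three lower bounds allow the branching rule to know the whole instance. They persist if the optimal value need only be certified within a constant factor. The matching upper bounds use explicit weighted bisection rules.

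Some ingredients have known antecedents. The scale of the optimum is analogous to that of random multiconstraint knapsacks [13]. Counting nodes through nearly optimal points is in the spirit of [12], and weighted bisection is familiar from interval methods [14]. Our covering argument adapts the standard counting bound for covering designs.

Section 2 defines the bounds and describes the nearly optimal points. Section 3 proves the lower bounds for arbitrary branching rules, and Section 4 matches them. Section 5 analyses the algorithm of [1]. Section 6 concludes.

## 2. Bounding Techniques and the Random Problem

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ independent of $N$ and of the random entries. We write $A\asymp B$ if also $B\lesssim A$. The abbreviation w.h.p. means with probability tending to one, and $N$ is always large.

The vectors $a_k,c_{jt},e_{jt}$ are called *rows*. Let $|x|$ be the $\ell_1$ norm, let $g^*=\max_D g$, and put

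$$
T=N^{1/q},\qquad \Lambda=\ln^2N,\qquad \bar a=\sum_k a_k,\qquad \sigma(x)=\sum_k(b_k-a_k\cdot x),\qquad P_j(x)=\prod_t h_{jt}(x).
$$

### 2.1. Three Upper Bounds

For a rectangle $X=[l,u]\subseteq[0,1]^N$, let $w=u-l$ and $W=|w|$. If $X$ misses $D$, all its bounds are $-\infty$. Otherwise $l\in D$, and we put $Y=\max_{x\in X\cap D}|x-l|$.

The first bound is that of [1]. Let $k_{jt}$ and $k'_{jt}$ be the slopes of the secants of $\ln$ over $[f_{jt}(l),f_{jt}(u)]$ and $[h_{jt}(l),h_{jt}(u)]$. Degenerate secants are read as tangents. Define

$$
\varphi_j(x)=\sum_t\Big[k_{jt}f_{jt}(x)-1-\ln k_{jt}-k'_{jt}\big(h_{jt}(x)-h_{jt}(l)\big)-\ln h_{jt}(l)\Big],
$$

and let $[\varphi_j^l,\varphi_j^u]$ be its range on $X$. Evaluate the secant of $\exp$ over this range at $\varphi_j(x)$, and sum over $j$. The maximum of this sum over $X\cap D$ is $UB_1(X)$.

For the other two bounds, write $g(x)=G(z(x))$, where $z(x)$ lists the $2pm$ factor values. Let $B_2$ be the product of the ranges of the factors on $X$, and $B_3$ the product of their ranges on $X\cap D$. For $s=2,3$, let $\Phi_s$ be the concave envelope of $G$ on $B_s$, and put

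$$
UB_s(X)=\max_{x\in X\cap D}\Phi_s(z(x)).
$$

No concave overestimator of $G$ on $B_s$, such as a recursive McCormick relaxation, gives a smaller bound.

**Lemma 1.** *If $X$ meets $D$, then*

$$
\sum_j e^{\varphi_j(l)}\le UB_1(X)\le\sum_j e^{\varphi_j^u},\qquad e^{\varphi_j^u}\le g_j(l)\exp\Big(\sum_t\frac{2W}{f_{jt}(l)}\Big).\tag{1}
$$

*With $Z=W$ for $s=2$ and $Z=Y$ for $s=3$,*

$$
UB_s(X)-g(l)\lesssim Y\sum_j\frac{(1+|l|+Z)^{m-1}}{P_j(l)}.\tag{2}
$$

*Proof.* The first part of (1) follows from the convexity and monotonicity of $\exp$. For a numerator $f$ with slope $k$, we have $f(l)\le1/k\le f(u)\le f(l)+W$. Hence $kf(x)-1-\ln k\le\ln f(l)+2W/f(l)$ on $X$, which gives the second part.

For (2), let $\hat f_{jt}\lesssim1+|l|+Z$ be the upper endpoint of $f_{jt}$ in $B_s$. The affine function

$$
g(l)+\sum_j\frac1{P_j(l)}\sum_t\big(f_{jt}-f_{jt}(l)\big)\prod_{t'\ne t}\hat f_{jt'}\tag{3}
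$$

overestimates $G$ on $B_s$, and $f_{jt}(x)-f_{jt}(l)\le Y$ on $X\cap D$. ∎

### 2.2. The Branch-and-Bound Scheme

As in [1], the algorithm starts from the smallest rectangle containing $D$. Its lower corner is $0$, and its edges have lengths $\min\{1,\min_k b_k/a_{ki}\}\asymp1$. For every generated rectangle that meets $D$, the algorithm evaluates $g$ at a maximizer $x^X$ of the relaxation, and possibly at other feasible points. The best value found is $LB$.

Each iteration selects an active rectangle with the largest bound. The algorithm stops if this bound is at most $LB+\varepsilon$. Otherwise a *branching rule* splits the rectangle by a hyperplane $x_i=\text{const}$. Let $\mathrm{Iter}$ be the number of splits.

Every split rectangle satisfies

$$
UB(X)\ge g^*,\qquad UB(X)>g(x^X)+\varepsilon.\tag{4}
$$

Conversely, every generated rectangle with $UB(X)>g^*+\varepsilon$ is split before termination.

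### 2.3. Nearly Optimal Points

We use the following consequence of Chebyshev's inequality finitely many times. If the expected number of indices $i$ whose entries satisfy a prescribed condition tends to infinity, then w.h.p. at least half that number satisfy it. Also, w.h.p. all entries are at least $N^{-2}$.

**Lemma 2.** *W.h.p., for every nonempty set $V$ of rows and every $x\in[0,1]^N$ with $|x|\ge\Lambda$,*

$$
|x|^{\#V+1}\lesssim N\prod_{v\in V}(v\cdot x).\tag{5}
$$

*Proof.* W.h.p., simultaneously for all $V$ and all thresholds $s_v>0$,

$$
\#\{i: v_i\le s_v\text{ for all }v\in V\}\lesssim N\prod_{v\in V}s_v+\ln N.\tag{6}
$$

To see this, round each $\min\{s_v,1\}$ up to a number $2^{-k}$ with $0\le k\le\lceil\log_2N\rceil$. The expected count after rounding is $\mu\lesssim N\prod s_v+1$. By Chernoff's bound, the count exceeds $6\mu+\log_2N$ with probability at most $1/N$. There are only $(\ln N)^{O(1)}$ rounded choices, so (6) follows.

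Now take $s_v=2\,\#V\,(v\cdot x)/|x|$. By Markov's inequality, the indices counted in (6) carry at least half the mass of $x$. There are therefore at least $|x|/2$ of them. Since $|x|\ge\Lambda$, the term $\ln N$ can be absorbed. ∎

**Lemma 3.** *W.h.p., $g^*\asymp T^m$, and*

$$
1+|x|\lesssim T\,P_j(x)^{1/q}\qquad\text{for all }x\in D\text{ and all }j.\tag{7}
$$

*Moreover, if $x\in D$ and $g_j(x)\gtrsim T^m$, then $|x|\asymp T$, the denominators of $g_j$ at $x$ are $\asymp1$, and all the other factors of $g$ at $x$ are $\asymp T$.*

*Proof.* Apply (5) to the $q-1$ rows $a_1,\dots,a_M,e_{j1},\dots,e_{jm}$. This gives (7) when $|x|\ge\Lambda$. Otherwise (7) is trivial, because $P_j\gtrsim1$. Consequently

$$
g_j(x)\lesssim\frac{(1+|x|)^m}{P_j(x)}\lesssim T^mP_j(x)^{-(M+1)/q}.\tag{8}
$$

Thus $g^*\lesssim T^m$.

There are $\asymp T$ indices with $a_{ki},e_{1ti}\le1/T$ and $c_{1ti}\ge1/2$ for all $k,t$. A small constant multiple of their indicator vector is feasible and has $g_1\gtrsim T^m$.

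If $g_j(x)\gtrsim T^m$, then (7) and (8) give $P_j(x)\asymp1$ and $|x|\asymp T$. Adding any further row $v$ to the above $q-1$ rows in (5) gives $v\cdot x\gtrsim T^{q+1}/N=T$. Finally, $v\cdot x\le|x|$. ∎

The next theorem shows that a nearly optimal point almost exhausts every constraint and has little weight outside a small set of indices. Put

$$
\Delta(x)=\frac{g^*-g(x)}{T^m},\qquad \rho_i^*=\bar a_i+\min_{j,t}e_{jti}.
$$

**Theorem 1.** *W.h.p. there is a set $\Gamma$ of $O(T)$ indices such that*

$$
\sigma(x)\lesssim\Delta(x)\qquad\text{for all }x\in D,\tag{9}
$$

$$
\sum_{i\notin\Gamma}\rho_i^*x_i\lesssim\Delta(x)\qquad\text{for all }x\in D\text{ with }g(x)\ge g^*/2.\tag{10}
$$

*Proof.* Since $\sigma$ is bounded on $D$, we may assume $g(x)\ge g^*/2$ in both parts. Choose $j$ with $g_j(x)\ge g^*/(2p)$, so that Lemma 3 applies.

First we prove (9). Let constraint $k$ have slack at least $\sigma(x)/M$, and put $C_0=1/\min d'_{jt}$. Choose a constant $K$, independent of $x$, such that $n=\lceil KT\rceil$ satisfies $n/2\ge(1+2C_0)f_{jt}(x)$ for all $t$. Consider the indices with

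$$
c_{jti}\ge\tfrac12,\quad e_{jti}\le\tfrac1n\quad(\text{all }t),\qquad a_{k'i}\le\tfrac{b_{k'}}n\quad(k'\ne k),\qquad a_{ki}\le\tfrac{K'}n.
$$

Their expected number is a constant times $K'N/n^{q-1}$, which exceeds $2n$ for a large constant $K'$. So w.h.p. there are $n$ such indices for every pair $(j,k)$. Let $\tilde x$ be their indicator vector. Then

$$
f_{jt}(\tilde x)\ge(1+2C_0)f_{jt}(x),\qquad h_{jt}(\tilde x)\le(1+C_0)h_{jt}(x).
$$

Put $x'=(1-\tau)x+\tau\tilde x$, where $\tau$ is a constant multiple of $\sigma(x)$ so small that $\tau\le1/2$ and $\tau K'\le\sigma(x)/M$. Then $x'\in D$. Each ratio in $g_j$ grows by a factor of at least $(1+2C_0\tau)/(1+C_0\tau)$, so $g_j(x')-g_j(x)\gtrsim\tau T^m$.

In every other term, all factors are $\asymp T$ at both points and change by $O(\tau T)$. Those terms therefore change by $O(\tau)$. Hence $g^*-g(x)\ge g(x')-g(x)\gtrsim\sigma(x)T^m$.

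Next we prove (10). For a large constant $K_1$, let

$$
\bar e_j=\sum_te_{jt},\qquad r_j=\bar a+\bar e_j,\qquad \Gamma=\{i:\min_{j'}r_{j'i}\le K_1/T\}.
$$

By (6), $\#\Gamma\lesssim T$. Let $y$ agree with $x$ outside $\Gamma$ and vanish on $\Gamma$. Then $|y|\le(T/K_1)\,r_j\cdot y$.

Passing from $x$ to $x-y$ lowers each product of numerators by $O(T^{m-1}|y|)$ and raises no denominator. Since $h_{jt}(x)\asymp1$, we also have $P_j(x)/P_j(x-y)-1\gtrsim\bar e_j\cdot y$. Thus, for positive constants $\kappa,C$ independent of $K_1$,

$$
g(x-y)-g(x)\ge T^m\Big(\kappa\,\bar e_j\cdot y-\frac C{K_1}\,r_j\cdot y\Big).
$$

Since $\sigma(x-y)\ge\bar a\cdot y$, inequality (9) gives $g^*-g(x-y)\ge\kappa T^m\,\bar a\cdot y$, after decreasing $\kappa$ if necessary. Adding the two inequalities yields $\Delta(x)\ge(\kappa-C/K_1)\,r_j\cdot y$. Take $K_1=2C/\kappa$ and use $\rho^*\le r_j$. ∎

## 3. Lower Bounds for Every Branching Rule

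The lower bounds come from feasible points near the origin. Their objective values are small, but a small cover must put some of them in a rectangle with a large bound.

**Lemma 4.** *Let $L=L_N\ge1$ be deterministic, with $N/L^{M+1}\to\infty$. Put*

$$
\beta=\tfrac14\min\{1,b_1,\dots,b_M\},\qquad n=\Big\lfloor\frac{\beta N}{2^{m+3}L^{M+1}}\Big\rfloor.
$$

*W.h.p., every cover of $D$ by fewer than $2^n$ rectangles contains a rectangle $X$ with*

$$
UB_1(X)\gtrsim\Big(\frac{L^{M+1}}{\ln N}\Big)^m,\qquad UB_2(X)\gtrsim L^{mM+m-M},\qquad UB_3(X)\gtrsim L^m.
$$

*The implied constants do not depend on $L$.*

*Proof.* Let

$$
S_1=\{i:c_{1ti}\ge\tfrac12\text{ for all }t\},\qquad S_2=\{i\in S_1:a_{ki}\le1/L\text{ for all }k\}.
$$

W.h.p., $\#S_1\ge2^{-m-1}N$ and $\#S_2\ge2^{-m-1}NL^{-M}$. Draw $n$ indices from each set, independently and uniformly. Let $x$ equal $\beta/n$ on the drawn indices and $0$ elsewhere. Then $|x|\le2\beta$, so $x\in D$.

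Call a rectangle *thin* if $\sum_{i\in S}u_i\le\beta\,\#S/(2n)$ for $S=S_1$ or $S=S_2$. In that case at most half the indices of $S$ have $u_i\ge\beta/n$. So a thin rectangle contains $x$ with probability at most $2^{-n}$. Some outcome $x$ therefore lies in a member $X$ of the cover that is not thin. Since $l\le x$,

$$
|l|\le2\beta,\qquad \sum_{i\in S_1}w_i\ge L^{M+1},\qquad \sum_{i\in S_2}w_i\ge L.\tag{11}
$$

In particular, $h_{1t}(l)\lesssim1$ and $f_{1t}(u)-f_{1t}(l)\ge L^{M+1}/2$. Hence $1/k_{1t}\gtrsim L^{M+1}/\ln N$. The claim for $UB_1$ now follows from $UB_1(X)\ge e^{\varphi_1(l)}$.

For $s=2,3$, choose $y$ supported on $S_2$ with $0\le y\le w$ and $|y|=\beta L$. Then $a_k\cdot y\le\beta$, so $l+y\in X\cap D$. Put $\hat x=l+y/2$. Every factor value at $\hat x$ lies in the lower half of its interval in $B_s$, and

$$
f_{1t}(\hat x)-f_{1t}(l)\ge\beta L/4.
$$

Let $R=L^{M+1}$ for $s=2$ and $R=L$ for $s=3$. In both cases, the interval of $f_{1t}$ in $B_s$ has length at least $\beta R/2$. Obtain $z'\in B_s$ from $z(\hat x)$ by setting, for each $t$, the coordinate $f_{1t}$ to $f_{1t}(l)+\beta R/2$ and the coordinate $h_{1t}$ to $h_{1t}(l)$.

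With $\tau=L/(2R)\le1/2$, define $z''$ by $z(\hat x)=\tau z'+(1-\tau)z''$. Its coordinates are at least the lower endpoints of $B_s$, because $\tau\beta R/2=\beta L/4$. They are at most the upper endpoints, because $z(\hat x)$ lies in the lower halves and $\tau\le1/2$. So $z''\in B_s$. By concavity and positivity,

$$
UB_s(X)\ge\Phi_s(z(\hat x))\ge\tau G(z')\gtrsim LR^{m-1}.
$$

This gives both remaining claims. ∎

Define

$$
L_2=T^{m/(mM+m-M)},\qquad L_3=T.
$$

Then $L_s\le T$ and $N^{\gamma_s}=N/L_s^{M+1}$ for $s=2,3$.

**Theorem 2.** *Fix $B\ge1$ and $s\in\{1,2,3\}$. W.h.p., every family $\mathcal X$ of rectangles that covers $D$ and satisfies $UB_s(X)\le Bg^*$ for all $X\in\mathcal X$ has*

$$
\ln\#\mathcal X\gtrsim\begin{cases}N^{\gamma_1}/\ln N,&s=1,\\ N^{\gamma_s},&s=2,3.\end{cases}
$$

*The same lower bounds hold for $\ln\mathrm{Iter}$ under every branching rule.*

*Proof.* Apply Lemma 4 with $L^{M+1}=KT\ln N$ for $s=1$, and with $L=KL_s$ for $s=2,3$. If the constant $K$ is large, the rectangle it supplies has a bound above $Bg^*$, by Lemma 3. Hence $\#\mathcal X\ge2^n$.

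At termination, the $\mathrm{Iter}+1$ leaves cover $D$ and have bounds at most $g^*+\varepsilon\le2g^*$. This proves the last statement. ∎

Theorem 2 also applies if rectangles are shrunk without losing feasible points. Thus such tightening of the bounds on $x$ cannot lower these exponents, even when it is done by linear programming.

## 4. Weighted Bisection and Its Computational Complexity

Given positive weights $\rho_i$, the *weighted rule* bisects the edge with the largest $\rho_iw_i$, breaking ties by the smallest index. Equal weights give the longest-edge rule.

The vector $w$ then depends only on the depth of the rectangle. Put $\theta=\max_i\rho_iw_i$, which does not increase with depth. A coordinate with $l_i>0$ has been bisected, so

$$
w_i\le\theta/\rho_i\ \text{ for all }i,\qquad l_i\ge w_i\ge\theta/(2\rho_i)\ \text{ if }l_i>0.\tag{12}
$$

**Lemma 5.** *Use any of the three bounds, with weights in $[N^{-2},N]$. W.h.p. the algorithm terminates, and its tree has depth $O(N\ln N)$. If every split rectangle has $\#\operatorname{supp}l\le n$, where $n\ge1$, then $\ln\mathrm{Iter}\lesssim n\ln N$.*

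*Proof.* Suppose $W\le1$. By (1), (2), and Lemma 3, $UB(X)-g(l)\lesssim T^mW$. Also $g(l)-g(x^X)\lesssim T^mW$, because numerators do not decrease from $l$ to $x^X$ and denominators increase by at most $W$. By (4), every split rectangle therefore has $W\gtrsim T^{-m}$.

It follows that $\theta\ge N^{-O(1)}$, so each edge is bisected $O(\ln N)$ times along a path. A rectangle is determined by its depth and its lower corner. There are $N^{O(n)}$ such pairs with $\#\operatorname{supp}l\le n$. ∎

We need two sums of reciprocals. The density of $\bar a_i$ at $y$ is at most $y^{M-1}$. Therefore $\mathbb E[1/\bar a_i;\ \bar a_i\ge N^{-2}]\lesssim\ln N$, and for $1/N\le\alpha\le1$,

$$
\mathbb E[1/\rho_i^*;\ \bar a_i\le\alpha]\le pm\int_0^\alpha y^{M-1}\ln(1+1/y)\,dy\lesssim\alpha^M\ln N.
$$

For any one deterministic choice $\alpha=\alpha_N$ in this range, Markov's inequality gives, w.h.p.,

$$
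\sum_i\frac1{\bar a_i}\le N\Lambda,\qquad \sum_{i:\ \bar a_i\le\alpha}\frac1{\rho_i^*}\le N\alpha^M\Lambda.\tag{13}
$$

### 4.1. The Envelope Bounds

**Theorem 3.** *For $s=2,3$, the algorithm with bound $UB_s$ and weights $\rho^*$ satisfies $\ln\mathrm{Iter}\lesssim N^{\gamma_s}\ln^3N$ w.h.p.*

*Proof.* Put $R_2=L_2^{M+1}$ and $R_3=T$. Then $R_s\ge T$ and $L_sR_s^{m-1}=T^m$. Let $K\ge1$ be a constant to be chosen, and take $\alpha=K/L_s$ in (13). For a split rectangle, write $\sigma,\Delta,P_j$ for the values at $l$, and put

$$
\lambda=K^{M+1}\theta N\Lambda/L_s^{M+1}.
$$

For $x\in X\cap D$ we have $\bar a\cdot(x-l)\le\sigma$. So the indices with $\bar a_i>\alpha$ contribute at most $\sigma/\alpha$ to $|x-l|$. By (12) and (13),

$$
Y\le\frac\sigma\alpha+\theta N\alpha^M\Lambda=\frac{(\sigma+\lambda)L_s}K,\qquad W\le\theta N\Lambda\le\lambda L_s^{M+1}.
$$

In both cases $Z\lesssim(1+\lambda)R_s$. With (7), this gives $1+|l|+Z\lesssim R_s(P_j^{1/q}+\lambda)$. Hence (2) and (4) yield

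$$
\Delta\lesssim\frac{\sigma+\lambda}K\sum_j\frac{(P_j^{1/q}+\lambda)^{m-1}}{P_j},\tag{14}
$$

with a constant independent of $K$. We claim that

$$
\sum_{i\notin\Gamma}\rho_i^*l_i\lesssim\lambda.\tag{15}
$$

Suppose first that $\lambda\le1$. The sum in (14) is bounded, and $\sigma\lesssim\Delta$ by (9). For large $K$ we obtain $\Delta\lesssim\lambda/K$, and hence $g(l)\ge g^*/2$. Fix such a $K$. Then (15) follows from (10).

Suppose next that $\lambda>1$. If $g(l)\ge g^*/2$, then some $P_j\lesssim1$ by Lemma 3. Otherwise $\Delta\gtrsim1$, and (14) gives, for some $j$,

$$
P_j\lesssim\lambda^m+\lambda P_j^{(m-1)/q}.
$$

Thus $P_j\lesssim\lambda^m$ or $P_j\lesssim\lambda^{q/(M+2)}$. Since $q\le m(M+2)$, in every case some $P_j\lesssim\lambda^m$. So some $h_{jt}(l)\lesssim\lambda$, and $\rho^*\cdot l\le\bar a\cdot l+e_{jt}\cdot l\lesssim\lambda$. This proves (15).

By (12) and (15),

$$
\#\operatorname{supp}l\lesssim T+\lambda/\theta\lesssim N^{\gamma_s}\Lambda,
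$$

where we used $N^{\gamma_s}\ge T^m$. Lemma 5 completes the proof. ∎

The proof uses the envelope only through (2). The affine overestimator (3) therefore attains the same exponents.

### 4.2. The Exponential-Logarithmic Bound

Fix a rectangle meeting $D$ and a term $j$. Write $y_+=\max\{y,0\}$, and define

$$
\omega=\log_NW,\qquad F_t=(\log_Nf_{jt}(l))_+,\qquad H_t=(\log_Nh_{jt}(l))_+,
$$

$$
\xi_t=(\omega-F_t)_+,\qquad \zeta_t=(\omega-H_t)_+,\qquad H=\sum_tH_t.
$$

All $o(1)$ terms below are uniform over the rectangles considered. By (7),

$$
F_t\le(1+H)/q+o(1).\tag{16}
$$

Call $j$ *leading* if it maximizes $\varphi_j^u$. By (1), (4), and Lemma 3, a leading term of a rectangle split under $UB_1$ satisfies

$$
\varphi_j^u/\ln N\ge m/q-o(1).\tag{17}
$$

**Lemma 6.** *The following statements hold w.h.p.*

*(i) If $c_{jt}\cdot w\asymp e_{jt}\cdot w\asymp W$ for all $t$, then*

$$
\frac{\varphi_j(l)}{\ln N}=\sum_t\max\{F_t,\omega\}-H+o(1),\tag{18}
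$$

$$
\frac{\varphi_j^u-\varphi_j(l)}{\ln N}=\sum_iw_i\Big(\sum_t\frac{\xi_tc_{jti}}{c_{jt}\cdot w}-\sum_t\frac{\zeta_te_{jti}}{e_{jt}\cdot w}\Big)_++o(1).\tag{19}
$$

*The right side of (19), with negative parts in place of positive parts, gives $(\varphi_j(l)-\varphi_j^l)/\ln N$.*

*(ii) Let $X$ be split under $UB_1$, with $W\le T/\ln N$. If all numerators of a leading term exceed $W$ at $l$, then $\sum_{i\notin\Gamma}\bar a_il_i\lesssim W/T$.*

*Proof.* (i) A numerator $f$ and its secant slope $k$ satisfy $0<kf(l)\le1$ and

$$
\frac{f(u)}{1+\ln(f(u)/f(l))}\le\frac1k\le f(u).
$$

Also $f(u)\asymp f(l)+W$. This gives (18). Furthermore,

$$
k_{jt}=\frac{(\xi_t+o(1))\ln N}{c_{jt}\cdot w},\qquad k'_{jt}=\frac{(\zeta_t+o(1))\ln N}{e_{jt}\cdot w}.
$$

Maximizing or minimizing the affine function $\varphi_j$ coordinate by coordinate gives the other assertions.

(ii) By (1) and (4), the leading term has $g_j(l)\ge e^{-2m}g^*/p$. By Lemma 3, all numerators of all terms are then $\asymp T$ at $l$. Applying (1) again gives $g^*\le g(l)(1+O(W/T))$. Now use (10) and $\bar a\le\rho^*$. ∎

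The quantity (19) is what the secant of $\exp$ can add to the logarithm of the bound. We control it by keeping most of the width on indices whose numerator and denominator coefficients almost agree.

**Theorem 4.** *Fix $0<\delta<1/(8mq)$. Call $i$ special if $c_{jti},e_{jti}\ge1-\delta$ for all $j,t$. Give special indices the weight $\bar a_i$ and all other indices the weight $N^\delta\bar a_i$. With the bound $UB_1$, w.h.p.*

$$
\ln\mathrm{Iter}\le N^{\gamma_1+(4m+1)\delta+o(1)}.
$$

*Proof.* Consider a split rectangle. By (12) and (13), $W\le\theta N\Lambda$. If $\omega\ge1/q-4m\delta$, then (12) and $\bar a\cdot l\lesssim1$ give

$$
\#\operatorname{supp}l\lesssim N^\delta/\theta\le N^{\gamma_1+(4m+1)\delta}\Lambda.
$$

Now let $\omega<1/q-4m\delta$. There are $\asymp N$ special indices, each with $w_i\gtrsim\min\{1,\theta\}$. Since $W<T$, this forces $\theta<1$ and $W\gtrsim\theta N$. The other indices have total width at most $\theta N^{1-\delta}\Lambda=o(W)$.

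Hence every $c_{jt}\cdot w$ and $e_{jt}\cdot w$ lies between $(1-\delta-o(1))W$ and $W$. So (19) is at most $(\sum_t\xi_t-\sum_t\zeta_t)_++3m\delta+o(1)$. Put $H'=\sum_t(H_t-\omega)_+$. Adding (18), we obtain

$$
\frac{\varphi_j^u}{\ln N}\le\max\Big\{\sum_t\max\{F_t,\omega\}-H,\ \ \sum_t|F_t-\omega|-H'\Big\}+3m\delta+o(1).\tag{20}
$$

Suppose that some numerator of a leading term is at most $W$ at $l$. Then $\omega\ge-o(1)$, and this numerator contributes at most $\omega+o(1)$ to either sum in (20). By (16), each other numerator contributes at most $(1+H)/q+o(1)$ to the first sum. Since $H\le m\omega+H'$, it contributes at most $(1+H')/q+o(1)$ to the second. Thus (20) is at most

$$
\frac{m-1}q+\omega+3m\delta+o(1)\le\frac mq-m\delta+o(1),
$$

which contradicts (17).

Lemma 6(ii) therefore applies. With (12), it gives

$$
\#\operatorname{supp}l\lesssim T+\frac{N^\delta W}{T\theta}\lesssim N^{\gamma_1+\delta}\Lambda.
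$$

Lemma 5 completes the proof. ∎

Since $\delta$ may be arbitrarily small, Theorems 2–4 establish the last three rows of Table 1.

## 5. Computational Complexity of the Longest-Edge Algorithm

We now analyse the algorithm of [1] on its test problem. That paper leaves ties between edges unspecified, and we break them by the smallest index.

**Theorem 5.** *Let $m=2$ and $M=5$, and fix $p\ge1$ and $\varepsilon>0$. With the bound $UB_1$ and the longest-edge rule, with ties broken by index,*

$$
\frac{\ln\ln\mathrm{Iter}}{\ln N}\longrightarrow\frac{269}{296}\quad\text{in probability}.
$$

*Proof.* Here $T=N^{1/8}$ and $g^*\asymp N^{1/4}$. The initial edges have comparable lengths, so $w_i\asymp W/N$ at every depth. The vector $w$ depends only on the depth and the constraints, and is therefore independent of the objective rows.

*Step 1: a formula for $\varphi_j^u$.* For independent uniform variables $U_1,\dots,U_4$ on $[0,1]$, let

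$$
J(\xi;\zeta)=2\,\mathbb E\,(\xi_1U_1+\xi_2U_2-\zeta_1U_3-\zeta_2U_4)_+.
$$

Condition on the constraints. Apply Hoeffding's inequality, with deviation $N^{-1/3}$, to averages with weights $w_i/W$. Take a union bound over all terms, all depths up to $N^2$, and a $1/N$-net of $(\xi,\zeta)\in[0,1]^4$. W.h.p., all $c_{jt}\cdot w$ and $e_{jt}\cdot w$ equal $(1/2+o(1))W$, and (19) equals $J(\xi;\zeta)+o(1)$. Thus

$$
\frac{\varphi_j^u}{\ln N}=\sum_t\max\{F_t,\omega\}-H+J(\xi;\zeta)+o(1).\tag{21}
$$

By Lemma 5, these depths include the whole tree.

For a sum $\Sigma_n$ of $n$ independent uniform variables, the Irwin–Hall formula gives

$$
\mathbb E(k-\Sigma_n)_+=\frac1{(n+1)!}\sum_{i=0}^k(-1)^i\binom ni(k-i)^{n+1}.
$$

Replacing $U_1,U_2$ by $1-U_1,1-U_2$, we find

$$
J(1,1;1,1)=\tfrac7{15},\quad J(0,1;1,1)=\tfrac1{12},\quad J(0,1;0,1)=\tfrac13,\quad J(0,1;0,0)=1.\tag{22}
$$

*Step 2: the lower bound.* Fix a small $\delta>0$ and put $W_0=N^{15/148+\delta}$. Let $V$ consist of the five constraint rows and the four rows of $g_1$. Call a cell of the bisection grid at any depth *good* if $W\ge W_0$ and $v\cdot l\le\min\{1,b_1,\dots,b_5\}$ for all $v\in V$.

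A good cell meets $D$. For its first term, $F_t,H_t=o(1)$ and $\xi_t,\zeta_t=\omega+o(1)$. By (21) and (22), $\varphi_1^u/\ln N=37\omega/15+o(1)$.

The sum in (19) without positive parts equals $\sum_t\xi_t-\sum_t\zeta_t=o(1)$. Hence $\varphi_1^u-\varphi_1(l)$ and $\varphi_1(l)-\varphi_1^l$ both equal $(7\omega/15+o(1))\ln N$. Evaluating the secant at $l$ gives

$$
UB_1(X)\ge\big(\tfrac12-o(1)\big)e^{\varphi_1^u}\ge N^{1/4+37\delta/15-o(1)}>g^*+\varepsilon.
$$

Ancestors of good cells are good. So every good cell is generated and split.

Consider the last depth with $W\ge W_0$. There $W\asymp W_0$, and every edge has been bisected. W.h.p., at least $NW_0^{-9/10}/2$ indices have $v_i\le W_0^{-1/10}$ for all nine rows $v\in V$. Select $n=\lfloor\kappa NW_0^{-9/10}\rfloor$ of them, where $\kappa$ is a small constant.

Choose $l_i\in\{0,w_i\}$ on the selected indices and $l_i=0$ elsewhere. Then $v\cdot l\lesssim n(W_0/N)W_0^{-1/10}\le\kappa$ for $v\in V$. For small $\kappa$, all $2^n$ choices give good cells. Therefore

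$$
\ln\mathrm{Iter}\gtrsim N^{269/296-9\delta/10}.
$$

*Step 3: the upper bound.* By Lemma 5, it suffices to show that every split rectangle has $\#\operatorname{supp}l\le N^{269/296+o(1)}$.

Let $y$ be $l$ or its restriction to a set of indices. The nonzero entries of $y$ are $\gtrsim W/N$. Applying Lemma 2 to the indicator of its support gives, for any nonempty set $V$ of rows,

$$
\#\operatorname{supp}y\lesssim\Lambda+N\prod_{v\in V}\Big(\frac{v\cdot y}W\Big)^{1/(\#V+1)}.\tag{23}
$$

The five constraint rows give $\#\operatorname{supp}l\lesssim N^{1-5\omega/6}$. This suffices when $\omega\ge81/740$. So assume $\omega<81/740$, and let $j$ be a leading term. By (17), the expression (21) is at least $1/4-o(1)$.

*Case 1: both numerators of term $j$ exceed $W$ at $l$.* Since $81/740<1/8$, Lemma 6(ii) applies. Use (23) with the constraint rows and the part of $l$ outside $\Gamma$. This gives

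$$
\#\operatorname{supp}l\lesssim T+NT^{-5/6}\lesssim N^{43/48},
$$

and $43/48<269/296$.

In the remaining cases $\omega>0$. Otherwise one $F_t$ and all $\xi_t,\zeta_t$ would vanish, and (16) would bound (21) by $1/8+o(1)$.

*Case 2: exactly one numerator exceeds $W$ at $l$, say the first.* Then $\xi_1=0$ and $\xi_2\le\omega$. By (16) and $H_t\ge\omega-\zeta_t$, the expression (21) is at most

$$
\frac18+\Big[\omega-\frac78(2\omega-\zeta_1-\zeta_2)+J(0,\omega;\zeta)\Big]+o(1).
$$

The bracket is convex in $\zeta\in[0,\omega]^2$. By (22), its values at the vertices are $13\omega/12$, $11\omega/24$ (twice), and $\omega/4$. Since

$$
\frac18+\frac{13}{12}\cdot\frac{81}{740}<\frac14,
$$

this case cannot occur.

*Case 3: both numerators are at most $W$ at $l$.* Now (21) is at most $\chi+o(1)$, where

$$
\chi=\zeta_1+\zeta_2+J(\xi;\zeta)=2\,\mathbb E\max\{\xi_1U_1+\xi_2U_2,\ \zeta_1U_3+\zeta_2U_4\}.
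$$

The function $\chi$ is convex and nondecreasing on $[0,\omega]^4$. It equals $37\omega/15$ at the top vertex. By (22) and symmetry, it equals $25\omega/12$ at the four adjacent vertices. Put $S=\xi_1+\xi_2+\zeta_1+\zeta_2$. These five vertices span the part of the cube where $S\ge3\omega$, so convexity gives

$$
\chi\le\frac{56\omega+23S}{60}\qquad\text{when }S\ge3\omega.
$$

If $S\le3\omega$, monotonicity gives $\chi\le25\omega/12<\frac{25}{12}\cdot\frac{81}{740}<\frac14$, which is impossible. Hence $3\omega<S\le4\omega$, and

$$
15-o(1)\le56\omega+23S\le\frac{148}9(5\omega+S).
$$

The last inequality is equivalent to $S\le4\omega$. Thus $5\omega+S\ge135/148-o(1)$.

Since $S>3\omega$, all $\xi_t$ and $\zeta_t$ are positive. Therefore $c_{jt}\cdot l\le WN^{-\xi_t}$ and $e_{jt}\cdot l\le WN^{-\zeta_t}$. Apply (23) to these four rows and the five constraint rows:

$$
\#\operatorname{supp}l\lesssim N^{1-(5\omega+S)/10}\le N^{269/296+o(1)}.
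$$

Together with Step 2, in which $\delta$ is arbitrary, this proves the theorem. ∎

On these instances, the constant $\beta$ defined in [1, (45)] is at most $e^{O(N)}$. The bound of [1, Theorem 5] would therefore be $O(N^2)$, so it cannot hold as stated. The argument given there bounds the depth of the tree and does not count its nodes.

## 6. Conclusions

For the random problem (FP), we have determined the exponent of the smallest tree under each of three bounding techniques. For the test problem of [1], we have also determined the exponent of the published algorithm. There, a better branching rule and the exact envelope together lower the exponent only from $269/296$ to $11/14$. The largest gain, from $11/14$ to $1/4$, comes from computing the ranges of the factors on $X\cap D$.

The remaining cost is due to the method. Following the idea of [2, 3], divide the range of each factor into geometric intervals of ratio $1+1/N$, and solve one feasibility linear program for each cell. This takes $O((N\ln N)^{2pm})$ linear programs. The error is $O(g^*/N)$, which tends to zero w.h.p.

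Our lower bounds do not cover branching on the factors, pruning by optimality conditions, or stronger relaxations that convexify ratios jointly with the constraints, as in [6]. The results are asymptotic and do not predict the iteration counts for $N\le9$ reported in [1]. The exponent of the longest-edge algorithm for general $m$ and $M$ remains to be found.
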